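\documentclass[11pt]{article}
\usepackage{palatino,amsmath,amssymb,amsthm,cite,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\tY}{\widetilde{Y}}
\DeclareMathOperator{\anc}{anc}
\DeclareMathOperator{\cost}{cost}
\allowdisplaybreaks

\title{How Many Non-Signaling Boxes Does a $K$-fold\\ Degrees of Freedom Gain Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao and Jafar showed that non-signaling (NS) assistance can multiply the degrees of freedom (DoF) of a $K$-user Coordinated Multipoint broadcast channel (CoMP BC) by $K$. Their scheme consumes $K(K-1)/2$ Popescu--Rohrlich (PR) boxes over $\Fq$ per channel use. We prove that this number is optimal for their network, and determine the DoF for every smaller supply. We allow any multipartite NS box with finite alphabets, wired adaptively over arbitrarily long blocks, and charge only for the length of the receivers' inputs to it. For every tree network with one receiver per transmit antenna, and every assignment of budgets to the receivers, the DoF region is found under both the finite-field and the real Gaussian fast-fading models. It is optimal to time-share among subsets of users, spending one box on each interfering pair of active users. On a tree with $\ell$ leaves, a $\gamma$-fold gain in sum-DoF therefore needs at least $\ell\gamma(\gamma-1)/2$ boxes per channel use. The region is unchanged if the budget is spent on noiseless, non-causal feedback of the channel coefficients, so on these networks a box is worth exactly one feedback symbol. For arbitrary connectivity we obtain outer bounds, which show that full DoF on a square triangular network requires one box per cross link. The converse rests on an Aligned Images bound that lets the channel depend on the codeword, applied one coordinate at a time in a random basis.
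\end{abstract}

\section{Introduction}
A non-signaling (NS) box \cite{PR} is a shared resource that cannot carry information by itself, but may improve what a channel can carry. Capacity results with NS-assistance treat the resource as free and unlimited. This identifies the largest possible gain, but not the amount of nonlocality that the gain consumes. The amount matters because a box, like an entangled pair, must be distributed in advance and can be used only once. We ask: \emph{how many degrees of freedom (DoF) can a given supply of NS boxes buy?}

\subsection{Prior Works}
Answering a question of Fawzi and Ferm\'e \cite{FF}, Yao and Jafar \cite{YJ} showed that NS-assistance increases the capacity of broadcast channels. For Coordinated Multipoint broadcast channels (CoMP BCs) whose connectivity is described by a tree, they found the DoF region with no assistance and with unlimited assistance \cite[Thm.~6]{YJ}. On a path of $K$ nested cells, the sum-DoF rises from $1$ to $K$. The same authors later found the capacity region with unlimited NS-assistance for semi-deterministic channels \cite{YJvirtual}, and then for all discrete memoryless broadcast channels \cite{YJsato}. None of these results limits the size of the box.

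In the scheme of \cite{YJ}, Receiver $k$ feeds $k-1$ channel coefficients to the box in each channel use. This amounts to $\binom K2$ PR boxes over $\Fq$ in total, although only $K-1$ DoF are gained. Two questions remain.
\begin{enumerate}
\item[Q1.] Can multipartite boxes, adaptive wirings or coding across channel uses deliver the $K$-fold gain with fewer resources, for instance with $O(K)$ boxes?
\item[Q2.] What is the DoF region between no assistance and unlimited assistance?
\end{enumerate}

Boxes have been counted in distributed computation \cite{BP,KKLR}, where the function to be computed is prescribed. Here the transmitter may shape the interference as it likes. The closest converse is the Aligned Images bound of Davoodi and Jafar \cite[Thm.~1]{DJ} for channel state information at the transmitter (CSIT). If the conditional density of the coefficients of Receiver $k$ peaks at $O(P^{\alpha_k/2})$, it bounds the sum-DoF of the path by $1+\alpha_2+\cdots+\alpha_K$. That bound charges a receiver for the precision of its coefficients but not for their number, so it cannot produce a quadratic cost. To our knowledge, no earlier converse for broadcast channels accounts for the amount of NS-assistance.

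\subsection{Rate-Limited NS-Assistance in a Wireless Network}
We charge each receiver for the length of its inputs to the box, in units such that one PR box over $\Fq$ per channel use costs $1$. The transmitter's inputs and all outputs are free.

Theorem \ref{thm:tree} answers Q2 for tree networks with one receiver per antenna, under the finite-field and Gaussian models of \cite{YJ}. For the sum-DoF it gives a simple rule (Corollary \ref{cor:price}): \emph{each node of the tree offers one DoF, at a price equal to its number of descendants.} The leaves are free, which is the classical result of \cite{YJ}. On a path the prices are $0,1,\dots,K-1$. So the answer to Q1 is negative for this network, and the sum-DoF grows only as the square root of the supply (Corollary \ref{cor:sqrt}). For arbitrary connectivity we have outer bounds (Theorem \ref{thm:general}) but not the exact region. The proofs also apply to finite-rate channel state feedback (Section \ref{sec:fb}). All results concern DoF, i.e., large field size or high power with the network held fixed.

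\subsection{Notation}
$[K]=\{1,\dots,K\}$, and logarithms are base $2$. A signal written without a time superscript denotes its sequence over $n$ channel uses, and operations on sequences act separately on each use. The symbol $\fl{\cdot}$ is the entrywise floor over $\mathbb R$ and the identity over $\Fq$. The indicator function is $\mathbb I(\cdot)$, and $|\cdot|$ applied to a real vector is the Euclidean norm. We write $d_\Sigma=\sum_kd_k$ and $r_\Sigma=\sum_kr_k$.

\section{Problem Formulation}
\subsection{CoMP BC: $\Fq$ and Gaussian models}
We use the channel models of \cite{YJ}. A transmitter (Tx) with $B$ antennas has independent uniform messages $W=(W_1,\dots,W_K)$, where $W_k\in\mathcal M_k$ is intended for the single-antenna receiver Rx-$k$. Rx-$k$ hears a fixed set $\B_k\subseteq[B]$ of $m_k\ge1$ antennas. In channel use $\tau$ it receives
\begin{equation}
Y_k^{(\tau)}=\sum_{b\in\B_k}G_{kb}^{(\tau)}X_b^{(\tau)}+Z_k^{(\tau)}.
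\end{equation}
It also knows its own coefficients $G_k$, so its observation is $\oY_k=(G_k,Y_k)$. All coefficients and noise samples are mutually independent.
\begin{itemize}
\item In the \emph{$\Fq$ model}, the coefficients are uniform on $\Fq\setminus\{0\}$ and $Z_k=0$. We set $\lambda=\log q$.
\item In the \emph{Gaussian model}, the coefficients are real and identically distributed, with density at most $f_{\max}$ and magnitude in $[1/c,c]$. The noise is standard normal, and $\E\sum_{\tau=1}^n|X^{(\tau)}|^2\le nP$. We set $\lambda=\frac12\log P$.
\end{itemize}

\begin{definition}[Tree network]
Take a tree on $\{0,1,\dots,K\}$ rooted at the dummy node $0$. Let $\anc(k)$ be the set of proper ancestors of $k$ other than the root. The tree network has $B=K$ and $\B_k=\{k\}\cup\anc(k)$. Its number of leaves is $\ell$, and it is a \emph{path network} if $\ell=1$.
\end{definition}

\subsection{NS boxes}
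A box has finitely many \emph{ports}, each with a finite input alphabet and a finite output alphabet. It is a conditional p.m.f.\ $\Z(v\mid t)$ of all outputs given all inputs. It is NS if the marginal law of the outputs of any set of ports depends only on the inputs of those ports. We write $\Z$ for these marginals too.

Each port belongs to one party, and a party may own many ports. A collection of independent boxes is thus again a box. Private and shared randomness are outputs of ports that have only one possible input. The \emph{PR box over $\Fq$} has two ports with inputs $s,t\in\Fq$, and outputs $u,v\in\Fq$ that are uniform subject to $u+v=st$.

\subsection{Coding schemes with a budget}
It costs nothing extra in the proofs to allow channel state feedback alongside the box, so we do. A scheme over $n$ channel uses has three stages.
\begin{enumerate}
\item Each Rx-$k$ announces to all parties a function $F_k\in\mathcal F_k$ of its entire coefficient sequence $G_k$. Let $F=(F_1,\dots,F_K)$. No feedback means $|\mathcal F_k|=1$.
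\item The Tx feeds each of its ports once, and sends a codeword $X$ determined by $W$, $F$ and its list of outputs $V_0$.
\item Rx-$k$ feeds each of its ports once, and forms an estimate $\widehat W_k$ from $\oY_k$, $F$ and its list of outputs $V_k$.
\end{enumerate}
A party may choose the next port, and the input to it, as any measurable function of everything it has seen. In particular, a receiver's inputs may depend on its received signal. Let $T_k\in\mathcal T_k$ be the list of inputs of Rx-$k$, where $\mathcal T_k$ is the product of the input alphabets of its ports. Define
\begin{equation}
\cost_k=\log|\mathcal T_k|+\log|\mathcal F_k|.
\end{equation}

To write the joint law, fix $F$. If we run a party's strategy and read its outputs from a given list $v_k$, we obtain a list of inputs. Call it $t_0=\sigma_0(w,v_0)$ for the Tx and $t_k=\sigma_k(\bar y_k,v_k)$ for Rx-$k$. Each output is drawn conditionally on the inputs and outputs so far, and these conditional probabilities telescope. The joint law of $(W,V_0,\dots,V_K,\oY_1,\dots,\oY_K)$ is therefore
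\begin{equation}\label{eq:law}
\Pr(W=w)\,\Z(v_0,\dots,v_K\mid t_0,\dots,t_K)\prod_{k=1}^K\mathcal N_k(\bar y_k\mid x),\qquad x=x(w,v_0),
\end{equation}
where $\mathcal N_k$ is the density of $\oY_k$ given the codeword and $F_k$. Wiring preserves the NS property (cf.\ \cite{BG}). That is, if $\sigma$ is one party's strategy with its message or observation fixed, and $t',v'$ are inputs and outputs at any set of other parties' ports, then
\begin{equation}\label{eq:wire}
\sum_v\Z(v,v'\mid\sigma(v),t')=\Z(v'\mid t').
\end{equation}
To see this, sum over the output of the port that is fed last, then over the one before it, and so on. Each step is an instance of the NS condition.

\begin{definition}[DoF region]
A tuple ${\bf d}\in\mathbb R_+^K$ is achievable with budget ${\bf r}\in\mathbb R_+^K$ if for every $q$ (or $P$) there is a sequence of schemes with $\Pr(\widehat W_k\ne W_k)\to0$ as $n\to\infty$, with finite rates $R_k=\lim_n\frac1n\log|\mathcal M_k|$, and with
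\[
\liminf_{\lambda\to\infty}\frac{R_k}{\lambda}\ge d_k,\qquad \limsup_{\lambda\to\infty}\,\limsup_{n\to\infty}\frac{\cost_k}{n\lambda}\le r_k,\qquad\forall k\in[K].
\]
The closure of the set of such tuples is $\mathcal D({\bf r})$. It is written $\mathcal D^{\rm NS}({\bf r})$ if the schemes use no feedback, and $\mathcal D^{\rm FB}({\bf r})$ if they use no box.
\end{definition}

\section{Results}
\subsection{CoMP BC: Tree Networks}
\begin{theorem}[DoF region with a budget]\label{thm:tree}
For every tree network and every ${\bf r}\in\mathbb R_+^K$, under both the $\Fq$ and the Gaussian model, $\mathcal D^{\rm NS}({\bf r})=\mathcal D^{\rm FB}({\bf r})=\mathcal D({\bf r})$. This region consists of those ${\bf d}$ for which there is a random subset $\mathcal S\subseteq[K]$ with
\begin{equation}\label{eq:region}
\Pr(k\in\mathcal S)=d_k,\qquad \E\big[\,\mathbb I(k\in\mathcal S)\,|\mathcal S\cap\anc(k)|\,\big]\le r_k,\qquad\forall k\in[K].
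\end{equation}
\end{theorem}
Achievability is proved in Appendix \ref{app:ach}, and the converse in Appendices \ref{app:ineq} and \ref{app:conv}. We make three comments.
\begin{enumerate}
\item The set $\mathcal S$ is the set of users served in a channel use. For ${\bf r}={\bf 0}$ it contains at most one node from each root-to-leaf path, and for large ${\bf r}$ it is unrestricted. These are the two regions of \cite[Thm.~6]{YJ}. Achievability is time-sharing of the scheme in \cite{YJ}, so the content of the theorem is the converse.
\item The equality $\mathcal D^{\rm NS}=\mathcal D^{\rm FB}$ does not follow by having each receiver feed back its box inputs. Those inputs may depend on the received signal, which depends on the Tx's box outputs, so such a simulation would be circular. The capacity-achieving scheme of \cite{YJsato} uses this dependence.
\item The converse tracks the entropy $H_j$ seen by $j$ auxiliary antennas with fresh random channels, for every $j$. If a schedule sends $N$ streams, then $H_j=\E\min(N,j)$ in DoF units. An active user raises $H_j$ unless $j$ streams are already present, and in that case it must pay for a $j$-th coefficient. We prove an inequality of this form for all schemes, and then build a schedule from the inequalities.
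\end{enumerate}

\begin{corollary}[Price of each DoF]\label{cor:price}
List the numbers of proper descendants of the $K$ non-root nodes in nondecreasing order, $\delta_1\le\cdots\le\delta_K$. Let $\rho$ be the piecewise linear function on $[0,K]$ with $\rho(i)=\delta_1+\cdots+\delta_i$ at integers $i$. The least total budget $r_\Sigma$ that achieves sum-DoF $d_\Sigma$ is $\rho(d_\Sigma)$.
\end{corollary}
\begin{proof}
The total cost $e(S)$ of a set $S$ is its number of ancestor--descendant pairs. If a node of $S$ has a child outside $S$, then replacing the node by that child does not increase $e(S)$. Repeating this produces a set of the same size that contains all descendants of its members. The cost of such a set is the sum of its members' descendant counts. Hence $e(S)\ge\rho(|S|)$, and $r_\Sigma\ge\E\rho(|\mathcal S|)\ge\rho(d_\Sigma)$ by convexity. Every initial segment of the sorted list contains all descendants of its members. Time-sharing between two consecutive initial segments gives equality.
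\end{proof}

\begin{corollary}[Square-root law]\label{cor:sqrt}
On a tree network with $\ell$ leaves, achieving $d_\Sigma=\gamma\ell$ requires $r_\Sigma\ge\ell\gamma(\gamma-1)/2$. Hence $d_\Sigma\le\ell+\sqrt{2\ell r_\Sigma}$. On a path network, an integer sum-DoF $i\le K$ costs exactly $\binom i2$.
\end{corollary}
\begin{proof}
Nodes with equally many descendants lie on different root-to-leaf paths, so each count occurs at most $\ell$ times. Thus $\delta_i\ge\fl{(i-1)/\ell}$, with equality on a path. It follows that $\rho(\gamma\ell)/\ell$ is at least the linear interpolation of $\gamma(\gamma-1)/2$ between integers, which lies above that convex function.
\end{proof}
In particular, the $K$-fold gain on the path costs exactly $\binom K2$. Both finite-field constructions of \cite[App.~B]{YJ}, the multipartite one and the bipartite one, meet this bound.

\begin{remark}[Several receivers per antenna]
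The tree networks of \cite{YJ} may have several receivers with the same set $\B_k$. Suppose there is no feedback and such receivers draw on a common budget. Then Theorem \ref{thm:tree} and its corollaries hold with $d_k$ and $r_k$ denoting the totals of the group. Indeed, by \eqref{eq:law} and \eqref{eq:wire}, a receiver's error probability depends only on its own channel (cf.\ \cite[Thm.~2]{YJ}). So the group can be given a single observation and merged into one party. Conversely, the group's active channel uses can be divided among its members. For the network in \cite[Fig.~1]{YJ} the prices are $0,0,1,1,4$: two DoF are free, the next two cost one box each, and the fifth costs four.
\end{remark}

\subsection{CoMP BC: General Connectivity}
\begin{theorem}[Outer bounds]\label{thm:general}
For any sets $\B_1,\dots,\B_K$, under either model, every ${\bf d}\in\mathcal D({\bf r})$ satisfies the following.
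\begin{enumerate}
\item[(a)] For each $k$, we have $d_k\le1$ and $d_\Sigma+(m_k-1)d_k\le B+r_k$.
\item[(b)] If the receivers can be split into $\ell$ groups, in each of which the sets $\B_k$ are totally ordered by inclusion, then $r_\Sigma\ge d_\Sigma(d_\Sigma-\ell)/(2\ell)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:general}. Part (a) gives the exact cost of the triangle scheme of \cite[Thm.~9]{YJ} on square networks.

\begin{corollary}[Triangular networks]\label{cor:tri}
Suppose $B=K$ and $k\in\B_k\subseteq[k]$ for all $k$. Then $K$ DoF are achievable if and only if $r_k\ge m_k-1$ for all $k$, i.e., if and only if the budget pays for one box per cross link.
\end{corollary}
\begin{proof}
If $d_\Sigma=K$ then every $d_k=1$, and necessity follows from Theorem \ref{thm:general}(a). Sufficiency is shown in Appendix \ref{app:ach}.
\end{proof}

\section{Extensions: Finite-Rate Channel State Feedback}\label{sec:fb}
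In a fully connected network ($\B_k=[B]$ for all $k$), boxes alone give no DoF gain \cite[Thm.~1]{YJ}, but feedback does. Jindal \cite{Jindal} showed, for Rayleigh fading, that zero-forcing keeps full DoF when each user's feedback rate is $B-1$ times its data rate at high power. In the models considered here, the same scaling is necessary for every transmission scheme and every quantizer, including non-causal quantizers that operate on whole blocks.

\begin{corollary}
In a fully connected network, under either model, every ${\bf d}\in\mathcal D({\bf r})$ satisfies $r_\Sigma\ge d_\Sigma(d_\Sigma-1)/2$. If $d_\Sigma=B$, then $r_k\ge(B-1)d_k$ for all $k$, so $r_\Sigma\ge B(B-1)$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:general} with $\ell=1$ and $m_k=B$.
\end{proof}

\section{Conclusion}
On tree networks, the scheme of \cite{YJ} with time-sharing makes the best possible use of a limited NS resource in the DoF sense, and the cost of a gain is at least quadratic in the gain. Two questions are left open. The first is the exact tradeoff for general connectivity. The second concerns binary PR boxes. Our bound shows that the $K$-fold gain on the path needs at least $(1-o(1))\binom K2\lambda$ of them per channel use, but we do not know whether this constant can be attained with binary boxes alone.

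\appendix
\section{Proof of Theorem \ref{thm:tree}: Achievability}\label{app:ach}
We use the successive encoding of \cite[App.~B]{YJ}, with the receivers' inputs quantized in the Gaussian case. Assign to each set $S\subseteq[K]$ a fraction $\Pr(\mathcal S=S)$ of the channel uses. During these uses, antennas outside $S$ are silent. The users $k\in S$ are encoded in an order that puts ancestors first, and $\bar X_k$ denotes the data symbol of user $k$. Sums over $b$ below range over $S\cap\anc(k)$.

\medskip\noindent\emph{[$\Fq$ model]:} For each $b$, the Tx and Rx-$k$ use one PR box with inputs $X_b$ and $G_{kb}/G_{kk}$, and obtain outputs $u_{kb}$ and $v_{kb}$. The Tx sends $X_k=\bar X_k-\sum_bu_{kb}$. Then $Y_k/G_{kk}-\sum_bv_{kb}=\bar X_k$. Each box costs $\lambda$, so \eqref{eq:region} is achieved.

\medskip\noindent\emph{[Gaussian model]:} Let $M=\fl{\sqrt{P/K}}$. All transmitted symbols lie in $\{0,\dots,M-1\}$, so the power constraint holds. Rx-$k$ rounds $G_{kb}/G_{kk}\in[-c^2,c^2]$ to one of $M$ values $t_{kb}$, with error at most $c^2/M$. The box has inputs $X_b$ and $t_{kb}$, and outputs that are uniform modulo $M$ subject to $u_{kb}+v_{kb}\equiv\fl{t_{kb}X_b}$. It is NS and costs $\log M\le\lambda$. With $X_k=(\bar X_k-\sum_bu_{kb})\bmod M$,
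\[
Y_k/G_{kk}-\sum_bv_{kb}\equiv\bar X_k+e_k+Z_k/G_{kk}\pmod M,\qquad |e_k|\le K(c^2+1).
\]
Restrict $\bar X_k$ to the first $\fl{M/\lceil\log P\rceil}$ multiples of $\lceil\log P\rceil$. A nearest-symbol decision can then fail only if $c|Z_k|\ge\frac12\log P-K(c^2+1)$. These events are independent across channel uses and have probability $\varepsilon(P)\to0$. By the Gilbert--Varshamov bound, an outer code that corrects a fraction $2\varepsilon(P)$ of errors carries $(1-o(1))\lambda$ bits per active use. Its error probability vanishes as $n\to\infty$.

\medskip
To use feedback instead, Rx-$k$ announces its box input, and the parties set $v_{kb}=0$ and let the Tx compute $u_{kb}$. For Corollary \ref{cor:tri}, take $S=[K]$ and replace $\anc(k)$ by $\B_k\setminus\{k\}$.\hfill$\square$

\section{Information Inequalities for the Converse}\label{app:ineq}
This appendix holds for any connectivity. Fix $q$ or $P$ (with $P$ large), and a sequence of schemes with vanishing error. Constants in $O(\cdot)$ depend only on $B,K,c,f_{\max}$. We write $a\lesssim b$ for $a\le b+O(n)$ in the $\Fq$ model, and for $a\le b+O(n\log\log P)$ in the Gaussian model. We take $n$ large enough that the $o(n)$ terms from Fano's inequality are at most $n$. Note that $X$ takes finitely many values.

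\subsection{What a box can do}
The \emph{transcript} of Rx-$k$ is $\Pi_k=(T_k,V_k,\widehat W_k)$. It does not record the order in which the ports were fed. For $J\subseteq[K]$ let $U_J=(F,\Pi_J)$, and let $\Omega=(W,V_0,F,\Pi_{[K]})$. For $k\notin J$, define
\begin{equation}
\Delta_k(J)=I(X;\oY_k\mid U_J)-I(X;\oY_k\mid U_J,\Pi_k).
\end{equation}
Differences of this kind are familiar from interactive communication \cite{BBCR} and from rectangle partitions \cite{KRV}. The comparison with independent observations in part (c) below is in the spirit of the NS converse of \cite{Matthews}.

\begin{lemma}\label{lem:box}
\begin{enumerate}
\item[(a)] If $k\notin J$, then $G_k$ and $X$ are independent given $U_J$, and $Z_k$ is independent of $(X,G_k,U_J)$.
\item[(b)] $I(G_k;\Omega)\le\cost_k+o(n)$.
\item[(c)] For distinct $k_1,\dots,k_L$, we have $\sum_{l=1}^L\Delta_{k_l}(\{k_1,\dots,k_{l-1}\})\ge\sum_{l=1}^L\log|\mathcal M_{k_l}|-o(n)$.
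\end{enumerate}
\end{lemma}
\begin{proof}
Fix $F$, and let $A=(W,V_0)$, which determines $T_0$ and $X$. For a transcript value $\pi=(t,v,\hat w)$, let $\mathcal Y_k(\pi)$ be the set of observations for which the strategy of Rx-$k$, run with the outputs $v$, produces the inputs $t$ and the estimate $\hat w$. Summing out the receivers outside $J$ by \eqref{eq:wire}, the law of $(A,\oY_J,\Pi_J)$ is
\begin{equation}\label{eq:fact}
\Pr(W=w)\,\Z(v_0,v_J\mid t_0,t_J)\prod_{k\in J}\mathcal N_k(\bar y_k\mid x)\,\mathbb I\big(\bar y_k\in\mathcal Y_k(\pi_k)\big).
\end{equation}

(a) Apply \eqref{eq:fact} to $J\cup\{k\}$ and sum over $\pi_k$ using \eqref{eq:wire}. This shows that $\oY_k$ has density $\mathcal N_k(\cdot\mid X)$ given $(A,\Pi_J)$. Under this density, the law of $G_k$ depends only on $F_k$, and the noise is independent of $G_k$ with its original law.

(b) Let $J=[K]\setminus\{k\}$. By the proof of (a), $I(G_k;A,U_J)=I(G_k;F_k)\le\log|\mathcal F_k|$. Given $(A,U_J,\oY_k)$, the probability of $(T_k,V_k)=(t_k,v_k)$ is at most
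\[
\zeta(v_k\mid t_k)=\frac{\Z(v_0,v_J,v_k\mid t_0,t_J,t_k)}{\Z(v_0,v_J\mid t_0,t_J)}.
\]
The function $\zeta/|\mathcal T_k|$ is a p.m.f.\ on pairs $(t_k,v_k)$ that does not depend on $\oY_k$. Hence $I(\oY_k;T_k,V_k\mid A,U_J)\le\log|\mathcal T_k|$. Finally, $H(\widehat W_k\mid W_k)=o(n)$ by Fano's inequality.

(c) Rename the receivers so that $k_l=l$. Let $\bar{\mathcal N}_l(\cdot\mid\pi_{<l})$ be the density of $\oY_l$ given $\Pi_{<l}=\pi_{<l}$, chosen arbitrarily if that event has probability zero. Let $p_l$ and $\bar p_l$ be the probabilities of the set $\mathcal Y_l(\pi_l)$ under $\mathcal N_l(\cdot\mid x)$ and $\bar{\mathcal N}_l(\cdot\mid\pi_{<l})$, respectively.

By \eqref{eq:fact}, given $(X,\Pi_{\le l})$, the density of $\oY_l$ is $\mathcal N_l/p_l$ on $\mathcal Y_l(\Pi_l)$. The density $\bar{\mathcal N}_l/\bar p_l$ on the same set does not depend on $X$. Using it as a reference output distribution gives
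\[
I(X;\oY_l\mid\Pi_{\le l})\le\E\log\frac{\mathcal N_l/p_l}{\bar{\mathcal N}_l/\bar p_l}=I(X;\oY_l\mid\Pi_{<l})-\E\log\frac{p_l}{\bar p_l}.
\]
So for this value of $F$, the sum in (c) is at least $\E\log\prod_l(p_l/\bar p_l)$.

By \eqref{eq:fact}, the law of $(A,\Pi_{[L]})$ is $\mathsf P=\Pr(W=w)\,\Z(v_0,v_{[L]}\mid t_0,t_{[L]})\prod_lp_l$. Define $\mathsf Q$ by replacing each $p_l$ with $\bar p_l$. Summing over $\pi_L,\dots,\pi_1,v_0$ in turn with \eqref{eq:wire} shows that $\mathsf Q$ is a p.m.f. The factors $\bar p_l$ do not involve $(w,v_0)$. So summing over $v_0$ alone with \eqref{eq:wire} shows that $W$ and $\Pi_{[L]}$ are independent under $\mathsf Q$. Therefore
\[
\E\log\prod_l\frac{p_l}{\bar p_l}=D(\mathsf P\|\mathsf Q)\ge D\big(\mathsf P_{W\Pi_{[L]}}\big\|\mathsf P_W\mathsf Q_{\Pi_{[L]}}\big)\ge I(W;\Pi_{[L]}).
\]
Now average over $F$, which is independent of $W$, and apply Fano's inequality.
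\end{proof}

\subsection{Aligned Images with a dependent channel}
Conditioning on a transcript makes the channel depend on the codeword. The next lemma follows the Aligned Images argument of \cite{DJ}, which was adapted to $\Fq$ in \cite{YJ}, and adds a change of measure to handle this dependence.

\begin{lemma}\label{lem:ais}
Let $X$ be the codeword restricted to some $m$ antennas, and let $j\le m$. Let $U$ be any random variable and let $\Gamma$ be a sequence of random $j\times m$ matrices, with arbitrary dependence among $X,U,\Gamma$. Suppose that $U$ determines a sequence $\Psi$ of $j\times m$ matrices (with $O(1)$ entries in the Gaussian model), and a product distribution $Q=\prod_\tau Q_\tau$ for $\Gamma$, such that for all $\tau$ and all vectors $z$,
\begin{align*}
Q_\tau\big(\Gamma^{(\tau)}z=0\big)&=O(q^{-j})\quad\text{whenever }\Psi^{(\tau)}z\ne0&&(\Fq\text{ model}),\\
Q_\tau\big(\|\Gamma^{(\tau)}z\|_\infty\le1\big)&=O\big((1+|\Psi^{(\tau)}z|)^{-j}\big)&&(\text{Gaussian model}).
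\end{align*}
Then, writing $\mathsf P_{\Gamma|X,U}$ for the true conditional law of $\Gamma$,
\[
H(\fl{\Psi X}\mid U)\lesssim I(X;\Gamma,\fl{\Gamma X}\mid U)+\E D(\mathsf P_{\Gamma|X,U}\|Q).
\]
\end{lemma}
\begin{proof}
Fix $U$ and let $S=\fl{\Psi X}$. For each possible value $s$, draw $X_s$ from the law of $X$ given $S=s$, independently of $S$, and let $\Xi=(X_s)_s$. We may take $X=X_S$ and generate $\Gamma$ from $X$. Then
\[
I(X;\Gamma,\fl{\Gamma X})\ge I(S;\Gamma,\fl{\Gamma X}\mid\Xi)=H(S)-H(S\mid\Gamma,\fl{\Gamma X},\Xi).
\]
Given $(\Gamma,\fl{\Gamma X},\Xi)$, the value $S$ lies in the aligned image set $\mathcal A=\{s:\fl{\Gamma X_s}=\fl{\Gamma X}\}$.

Give each $s$ the weight $\omega(s)=\prod_\tau\omega_0(s^{(\tau)})$, where $\omega_0=1$ over $\Fq$ and $\omega_0(z)=(1+|z|^2/P)^{-1}$ over $\mathbb R$. Write $\omega(\mathcal A)$ for the total weight of $\mathcal A$. Since $\omega(\cdot)/\omega(\mathcal A)$ is a p.m.f.\ on $\mathcal A$,
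\begin{align*}
H(S\mid\Gamma,\fl{\Gamma X},\Xi)&\le\E\log\omega(\mathcal A)+\E\log\frac1{\omega(S)}\\
&\le\E D(\mathsf P_{\Gamma|X}\|Q)+\E\log\E_Q[\omega(\mathcal A)]+\E\log\frac1{\omega(S)}.
\end{align*}
The second step is the Donsker--Varadhan inequality for each fixed $(S,\Xi)$. After averaging over $U$, the last term is $O(n)$ by the power constraint and Jensen's inequality.

Because $Q$ is a product distribution,
\[
\E_Q[\omega(\mathcal A)]=\sum_s\prod_\tau\omega_0(s^{(\tau)})\,Q_\tau\big(\fl{\Gamma^{(\tau)}X_s^{(\tau)}}=\fl{\Gamma^{(\tau)}X^{(\tau)}}\big).
\]
We apply the hypothesis to $z=X_s^{(\tau)}-X^{(\tau)}$. Over $\Fq$, the probability is $O(q^{-j})$ unless $s^{(\tau)}=S^{(\tau)}$. Hence the sum is at most $(1+q^jO(q^{-j}))^n=O(1)^n$.

Over $\mathbb R$, we have $|\Psi^{(\tau)}z|\ge|s^{(\tau)}-S^{(\tau)}|-\sqrt j$. So the probability is $O(\kappa(s^{(\tau)}-S^{(\tau)}))$, where $\kappa(y)=(1+|y|)^{-j}$. Both $\omega_0$ and $\kappa$ decrease with the norm. Splitting the sum according to whether $|y|\le|y-y_0|$ gives, for every $y_0\in\mathbb Z^j$,
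\[
\sum_{y\in\mathbb Z^j}\omega_0(y)\kappa(y-y_0)\le2\sum_{y\in\mathbb Z^j}\omega_0(y)\kappa(y)=O\Big(1+\sum_{i\ge1}\frac1{i(1+i^2/P)}\Big)=O(\log P).
\]
Thus $\E_Q[\omega(\mathcal A)]\le O(\log P)^n$. In both models $\log\E_Q[\omega(\mathcal A)]\lesssim0$, and averaging over $U$ completes the proof.
\end{proof}

\subsection{Entropy profiles}
Artificial receivers are a standard device in converses for broadcast channels (e.g., \cite{TJS}). We use one with $j$ antennas for every $j$. For Rx-$k$, let $\Theta_k$ be an i.i.d.\ sequence of $m_k\times m_k$ matrices, independent of all variables of the scheme. They are uniform invertible matrices over $\Fq$, or Haar-distributed orthogonal matrices over $\mathbb R$. Let $(\xi_1,\dots,\xi_{m_k})^\top=\Theta_kX_{\B_k}$, and define
\begin{equation}
H^k_j(J)=H(\fl{\xi_1},\dots,\fl{\xi_j}\mid U_J,\Theta_k),\qquad0\le j\le m_k.
\end{equation}
Set $H_j^k=H^k_{m_k}$ for $j>m_k$. The profile is nondecreasing in $j$, and $H_0^k=0$. Each transmitted or projected symbol sequence has entropy $\lesssim n\lambda$ after rounding, by the alphabet size or the power constraint. In particular $H_1^k\lesssim n\lambda$.

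\begin{lemma}\label{lem:generic}
Let $j\le m_k$, and let $R$ be independent of $X$ given $U_J$. If $R$ determines a sequence $\Psi$ of $j\times m_k$ matrices (with $O(1)$ entries in the Gaussian model), then $H(\fl{\Psi X_{\B_k}}\mid U_J,R)\lesssim H_j^k(J)$. Consequently, if $\B_p\subseteq\B_k$, then $H_j^p(J)\lesssim H_j^k(J)$ for all $j\ge0$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:ais} with $U=(U_J,R)$. Let $\Gamma$ consist of the first $j$ rows of a fresh copy of $\Theta_k$, and let $Q$ be its law. The divergence is zero and the mutual information equals $H^k_j(J)$.

It remains to check the hypothesis. Over $\Fq$, a nonzero $z$ is mapped to a uniform nonzero vector, whose first $j$ entries vanish with probability at most $q^{-j}$. Over $\mathbb R$, it is mapped to a uniform point of the sphere of radius $|z|$. The first $j$ entries of this point lie in $[-1,1]$ with probability $O((1+|z|)^{-j})$, and $|\Psi^{(\tau)}z|=O(|z|)$.

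For the last claim, let $\Psi$ consist of the first $\min(j,m_p)$ rows of $\Theta_p$, padded with zero columns.
\end{proof}

\subsection{The cost of one receiver}
\begin{lemma}\label{lem:one}
For each $k$ there are numbers $\epsilon^k_1\ge\epsilon^k_2\ge\cdots\ge0$, with $\epsilon_j^k=0$ for $j>m_k$ and $\sum_j\epsilon_j^k\lesssim\cost_k$, that have the following property. For all $J\not\ni k$ and all $1\le i\le j$, with $J^+=J\cup\{k\}$,
\begin{equation}\label{eq:one}
\Delta_k(J)+H^k_{i-1}(J^+)+\big[H^k_j(J^+)-H^k_{j-1}(J^+)\big]\lesssim H_i^k(J)+\epsilon_j^k.
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $k$. Express the channel in the random basis as $g=(g_1,\dots,g_m)=G\Theta^{-1}$, so that $Y=\sum_lg_l\xi_l+Z$.

\medskip\noindent\emph{[Splitting the budget]:} Let $Q^\circ$ be uniform on $\Fq^n$, or on $[-c\sqrt m,c\sqrt m]^n$. For $j\le m$ define
\[
\epsilon_j=\E D\big(\mathsf P_{g_j|g_{>j},\Theta,\Omega}\,\big\|\,Q^\circ\big)=h(Q^\circ)-h(g_j\mid g_{>j},\Theta,\Omega)\ge0,
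\]
where $h$ is entropy over $\Fq$ and differential entropy over $\mathbb R$. Permuting the rows of $\Theta$ preserves its law and permutes the $g_j$. So the last entropy depends only on the number $m-j$ of coordinates in the conditioning, and $\epsilon_j$ is nonincreasing in $j$. By the chain rule and Lemma \ref{lem:box}(b),
\[
\sum_j\epsilon_j=m\,h(Q^\circ)-h(G)+I(G;\Omega)\lesssim\cost_k.
\]
Here we used $h(G)=nm\log(q-1)$ over $\Fq$, and $h(G)\ge-nm\log f_{\max}$ over $\mathbb R$.

From now on, all information quantities are also conditioned on $(U_J,\Theta)$. This does not change $\Delta(J)$, and it lets us identify $\oY$ with $(g,Y)$. For $i>m+1$ the claim is the same as for $i=m+1$, so assume $i\le m+1$.

\medskip\noindent\emph{[Revealing $i-1$ coordinates]:} Let $\Sigma_i=\sum_{l\ge i}g_l\xi_l$ and $\tY_i=(g_{\ge i},\fl{\xi_{<i}},\fl{\Sigma_i})$. The pair $(\fl{\xi_{<i}},\fl{\Sigma_i})$ is discrete and is a function of $(X,\oY)$. Therefore
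\[
I(X;\tY_i\mid\oY)=H(\fl{\xi_{<i}},\fl{\Sigma_i}\mid\oY)\ge H(\fl{\xi_{<i}},\fl{\Sigma_i}\mid\oY,\Pi)=I(X;\tY_i\mid\oY,\Pi).
\]
By the chain rule,
\begin{equation}\label{eq:s1}
\Delta(J)\le I(X;\oY,\tY_i)-I(X;\oY,\tY_i\mid\Pi)\le I(X;\oY,\tY_i)-I(X;\tY_i\mid\Pi).
\end{equation}
Since $g$ is independent of $X$ by Lemma \ref{lem:box}(a),
\begin{equation}\label{eq:s2}
I(X;\oY,\tY_i)=H(\fl{\xi_{<i}},\fl{\Sigma_i}\mid g)+I(X;Y\mid g,\tY_i)\lesssim H_i(J).
\end{equation}
The first term is bounded by Lemma \ref{lem:generic} with $R=(\Theta,g)$ if $i\le m$, and equals $H_m(J)$ if $i=m+1$. The second term is zero over $\Fq$. Over $\mathbb R$ it is $O(n)$, because given $(g,\tY_i)$ the output $Y$ is a known sequence plus a bounded sequence plus independent unit noise.

\medskip\noindent\emph{[Paying for the $j$-th coefficient]:} By the chain rule,
\begin{equation}\label{eq:s3}
I(X;\tY_i\mid\Pi)=H_{i-1}(J^+)+I(X;g_{\ge i},\fl{\Sigma_i}\mid\fl{\xi_{<i}},\Pi).
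\end{equation}
If $j>m$, then the bracket in \eqref{eq:one} is zero, and \eqref{eq:s1}--\eqref{eq:s3} already prove the claim. Let $j\le m$ and $U'=(\fl{\xi_{<j}},\Pi)$. Then
\begin{align}
I(X;g_{\ge i},\fl{\Sigma_i}\mid\fl{\xi_{<i}},\Pi)
&\ge I(X;g_{\ge i},\fl{\Sigma_i}\mid U')\label{eq:a}\\
&\gtrsim I(X;g_{\ge j},\fl{\Sigma_j}\mid U')\label{eq:b}\\
&=I(X;g_{>j}\mid U')+I(X;g_j,\fl{\Sigma_j}\mid U',g_{>j})\notag\\
&\gtrsim I(\fl{\xi_j};g_{>j}\mid U')+H(\fl{\xi_j}\mid U',g_{>j})-\epsilon_j\label{eq:c}\\
&=H_j(J^+)-H_{j-1}(J^+)-\epsilon_j.\notag
\end{align}
Step \eqref{eq:a} holds because the added conditioning is a function of $X$. Step \eqref{eq:b} holds because $\Sigma_j=\Sigma_i-\sum_{i\le l<j}g_l\xi_l$. Hence $(g_{\ge i},\fl{\Sigma_i},U')$ determines $\fl{\Sigma_j}$ up to $O(1)$ possibilities per channel use.

Step \eqref{eq:c} is Lemma \ref{lem:ais} for $1\times m$ matrices, with $U=(U_J,\Theta,U',g_{>j})$. Take $\Psi$ to be row $j$ of $\Theta$, and take $\Gamma$ to be the row vector that maps $X_{\B_k}$ to $\Sigma_j$. Given $U$, this vector is in one-to-one correspondence with $g_j$, and we let $Q$ be its law when $g_j\sim Q^\circ$. In each channel use, $\Gamma z$ equals $g_j\Psi z$ plus a constant, so the hypothesis of the lemma holds. The divergence is at most $\epsilon_j$, because $\Omega$ determines $(X,U_J,\Pi)$.

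Combining this chain with \eqref{eq:s1}--\eqref{eq:s3} gives \eqref{eq:one}.
\end{proof}

\section{Proof of Theorem \ref{thm:tree}: Converse}\label{app:conv}
Let ${\bf d}$ be achievable with budget ${\bf r}$. The region \eqref{eq:region} is closed, so it suffices to show that it contains ${\bf d}$.

\subsection{Passing to the limit}\label{app:limit}
Choose schemes with $\lambda\to\infty$ and with $n$ sufficiently large for each $\lambda$. Divide the quantities $H_j^k(J)$, $\Delta_k(J)$ and $\epsilon_j^k$ by $n\lambda$. There are finitely many distinct ones, and they stay bounded; for $\Delta_k(J)$ this follows from \eqref{eq:one} and Lemma \ref{lem:box}(c). Pass to a subsequence along which they all converge, and use the same symbols for the limits. Every $\lesssim$ becomes $\le$. Thus $H_1^k\le1$ and $\sum_j\epsilon_j^k\le r_k$, and the right side of Lemma \ref{lem:box}(c) may be replaced by $\sum_ld_{k_l}$.

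Averaging \eqref{eq:one} over $j=i,\dots,i+L-1$ gives, for all $i,L\ge1$,
\begin{equation}\label{eq:avg}
\Delta_k(J)+\Big(1-\frac1L\Big)H^k_{i-1}(J^+)+\frac1LH^k_{i+L-1}(J^+)\le H^k_i(J)+\frac1L\sum_{j=i}^{i+L-1}\epsilon^k_j.
\end{equation}

\subsection{Correcting for leakage}
A transcript may reveal information about other users' messages. For this reason Lemma \ref{lem:box}(c) bounds only sums of the $\Delta_k$, and not each one separately. We correct the profiles for this effect.

Number the nodes so that each parent precedes its children, and set $H^0_j=0$ for the root. Define
\[
\eta(J)=\sum_{l\in J}\Big(\Delta_l\big(J\cap\{l+1,\dots,K\}\big)-d_l\Big),\qquad
\widehat H_j^k=\min_{J\subseteq\{k+1,\dots,K\}}\big(H_j^k(J)+\eta(J)\big).
\]
By Lemma \ref{lem:box}(c), $\eta(J)\ge0$. Also $\eta(\emptyset)=0$. Hence $\widehat H^0_j=0$, $\widehat H^k_0=0$ and $\widehat H^k_1\le1$.

Let $p$ be the parent of $k$, and let $J\subseteq\{k+1,\dots,K\}$. Both $J$ and $J^+=J\cup\{k\}$ are admissible in the minimum that defines $\widehat H^p_j$. Moreover $\eta(J^+)=\eta(J)+\Delta_k(J)-d_k$. Since $\B_p\subseteq\B_k$, Lemma \ref{lem:generic} gives, for all $j$,
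\begin{equation}\label{eq:env1}
\widehat H_j^p\le\widehat H_j^k
\qquad\text{and}\qquad
\widehat H_j^p+d_k\le H_j^k(J^+)+\Delta_k(J)+\eta(J).
\end{equation}
Use the second inequality at $j=i-1$ and $j=i+L-1$, with weights $1-1/L$ and $1/L$. Then apply \eqref{eq:avg}, and choose $J$ to attain $\widehat H_i^k$. This yields
\begin{equation}\label{eq:env2}
d_k+\Big(1-\frac1L\Big)\widehat H^p_{i-1}+\frac1L\widehat H^p_{i+L-1}\le\widehat H^k_i+\frac1L\sum_{j=i}^{i+L-1}\epsilon^k_j,\qquad\forall i,L\ge1.
\end{equation}

\subsection{Building the schedule}
\begin{lemma}\label{lem:sched}
Let $N$ be a bounded nonnegative integer random variable, with $\beta_j=\Pr(N\ge j)$ and $h_j=\E\min(N,j)=\beta_1+\cdots+\beta_j$. Let $d\ge0$, and let $\epsilon_1\ge\epsilon_2\ge\cdots$ be eventually zero. Suppose that $\widehat H_1\le1$, that $h_j\le\widehat H_j$ for all $j\ge1$, and that
\begin{equation}\label{eq:hyp}
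d+h_{i-1}+\frac1L\sum_{j=i}^{i+L-1}(\beta_j-\epsilon_j)\le\widehat H_i,\qquad\forall i,L\ge1.
\end{equation}
Then there is a $\{0,1\}$-valued $\chi$, jointly distributed with $N$, such that
\[
\E\chi=d,\qquad\E[\chi N]\le\sum_j\epsilon_j,\qquad\E\min(N+\chi,j)\le\widehat H_j\quad\forall j\ge1.
\]
\end{lemma}
\begin{proof}
The sequence $\Phi(j)=\sum_{l=1}^j(\beta_l-\epsilon_l)$, $j\ge0$, is eventually constant. Let $\bar\Phi$ be its least concave majorant, and let $\alpha_j=\bar\Phi(j)-\bar\Phi(j-1)$. The slopes $\alpha_j$ are nonincreasing and eventually zero, and their sum is $\max\Phi$. We need two facts.

First,
\begin{equation}\label{eq:alpha}
d+h_{i-1}+\alpha_i\le\widehat H_i,\qquad\forall i\ge1.
\end{equation}
If $\alpha_i=0$, let $L\to\infty$ in \eqref{eq:hyp}. Otherwise, the linear piece of $\bar\Phi$ containing $[i-1,i]$ ends at a point $i+L-1$ where $\bar\Phi=\Phi$. Then $L\alpha_i\le\Phi(i+L-1)-\Phi(i-1)$, and \eqref{eq:hyp} applies.

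Second, $\beta_j-\alpha_j$ is nonincreasing for $j\ge1$, and hence nonnegative. This is clear at any $j$ with $\alpha_j=\alpha_{j+1}$. At any other $j$ we have $\bar\Phi(j)=\Phi(j)$, so $\alpha_j\le\beta_j-\epsilon_j$ and $\alpha_{j+1}\ge\beta_{j+1}-\epsilon_{j+1}$. Therefore
\[
\beta_j-\alpha_j\ge\epsilon_j\ge\epsilon_{j+1}\ge\beta_{j+1}-\alpha_{j+1}.
\]

Now set $\mu_0=d$, and $\mu_j=\min(d,\beta_j-\alpha_j)$ for $j\ge1$. This sequence is nonincreasing and eventually zero. For $j\ge1$, the sequence $\beta_j-\mu_j=\max(\beta_j-d,\alpha_j)$ is nonincreasing too. It is at most $1-d=\beta_0-\mu_0$, by \eqref{eq:alpha} with $i=1$. Thus $0\le\mu_j-\mu_{j+1}\le\Pr(N=j)$ for all $j\ge0$, and we may define
\[
\Pr(\chi=1,N=j)=\mu_j-\mu_{j+1}.
\]
Then $\E\chi=d$, and
\[
\E[\chi N]=\sum_{j\ge1}\mu_j\le\sum_{j\ge1}\beta_j-\max\Phi\le\sum_j\epsilon_j.
\]
Finally, by \eqref{eq:alpha},
\[
\E\min(N+\chi,j)=h_j+d-\mu_j=\max(h_j,\;d+h_{j-1}+\alpha_j)\le\widehat H_j.\qedhere
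\]
\end{proof}

We construct indicators $\chi_1,\dots,\chi_K$ in order. Let $N_0=0$, and let $N_k=N_p+\chi_k$, where $p$ is the parent of $k$. We maintain the property
\[
\E\min(N_k,j)\le\widehat H^k_j,\qquad\forall j\ge0,
\]
which holds at the root. Suppose it holds at $p$. The coefficients of $\widehat H^p$ in \eqref{eq:env2} are nonnegative, so $\widehat H^p_j$ may be replaced there by $h_j=\E\min(N_p,j)$. The result is \eqref{eq:hyp}. Also $h_j\le\widehat H^k_j$ by \eqref{eq:env1}. Lemma \ref{lem:sched} then supplies $\chi_k$, which we generate from $N_p$ with fresh randomness, and the property holds at $k$.

Let $\mathcal S=\{k:\chi_k=1\}$. Then $N_p=|\mathcal S\cap\anc(k)|$, $\Pr(k\in\mathcal S)=d_k$ and $\E[\chi_kN_p]\le r_k$. This is \eqref{eq:region}.\hfill$\square$

\section{Proof of Theorem \ref{thm:general}}\label{app:general}
(a) Take limits as in Appendix \ref{app:limit}, including also the normalized entropies $H(\fl X\mid U_J)$. Write $m=m_k$ and $\Delta=\Delta_k(\emptyset)$. Lemma \ref{lem:box}(c) gives $d_k\le\Delta$. Inequality \eqref{eq:one} with $i=1$ and $j=m+1$ gives $\Delta\le1$.

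For any $l\notin J$, inequality \eqref{eq:one} with $i=j=m_l+1$ gives
\[
\Delta_l(J)\le H^l_{m_l}(J)-H^l_{m_l}(J\cup\{l\})\le H(\fl X\mid U_J)-H(\fl X\mid U_{J\cup\{l\}}).
\]
For the second step, $\fl{\Theta_lX_{\B_l}}$ and $\fl{X_{\B_l}}$ determine each other, given $\Theta_l$, up to $O(1)$ possibilities per channel use. So the middle expression is the limit of $I(\fl{X_{\B_l}};\Pi_l\mid U_J)/(n\lambda)$, and this mutual information can only grow when $X_{\B_l}$ is replaced by $X$.

Apply Lemma \ref{lem:box}(c) to all receivers, with $k$ first. The bounds above telescope to
\[
d_\Sigma\le\Delta+H(\fl X\mid U_{\{k\}})\le\Delta+H^k_m(\{k\})+B-m.
\]
On the other hand, \eqref{eq:avg} with $i=1$ and $L=m$ gives $m\Delta+H^k_m(\{k\})\le m+r_k$. Adding the two inequalities yields $d_\Sigma+(m-1)\Delta\le B+r_k$, and $\Delta\ge d_k$.

(b) Arrange each group as a path, in increasing order of the sets $\B_k$, and attach the $\ell$ paths to a dummy root. The only property of the connectivity used in Appendix \ref{app:conv} is that $\B_p\subseteq\B_k$ when $p$ is the parent of $k$. So ${\bf d}$ satisfies \eqref{eq:region} for this tree, and the bound follows from Corollary \ref{cor:sqrt}.\hfill$\square$

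\end{document}
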